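# A Short Convergence Proof for First-order Over-the-Air Federated Meta-Learning, with Corrected Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order federated meta-learning trains a shared initialization that each client personalizes by one gradient step, and over-the-air computation aggregates the clients' updates in a single transmission. Li, Chen, and Yang state a non-convex convergence bound for this scheme. That bound is false as printed, so it cannot be proved at its stated strength. Three of its terms are divided by the number of clients, and we show by counterexamples that none of these divisions is valid. We remove them and give a short proof of the resulting bound, based on one inner-product identity. If the meta-objective obeys the descent inequality that the original argument uses without justification, the corrected bound holds for every number of rounds. Without this property, the same proof gives it for all sufficiently long runs, and for every run with one explicit additional $O(1/T)$ term. We need neither Lipschitz Hessians nor upper bounds on the stepsizes.

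## Introduction

When clients hold dissimilar data, a single federated model may serve many of them poorly. Model-agnostic meta-learning (MAML) instead trains a starting point for local fine-tuning (Finn, Abbeel, and Levine 2017; Fallah, Mokhtari, and Ozdaglar 2020b). Its first-order variant, FOMAML, saves computation by dropping the Hessian from the meta-gradient. Li, Chen, and Yang (n.d.), henceforth LCY, combine FOMAML with analog over-the-air (OTA) aggregation. Their Theorem 1 bounds the average squared meta-gradient along the iterates.

Two difficulties arise in such an analysis. The first is bias. FOMAML can stall at a point that is not stationary for the meta-objective (Fallah, Mokhtari, and Ozdaglar 2020a), and the same happens in federated reinforcement learning (Beikmohammadi, Khirirat, and Magnússon 2026). Adding clients averages out independent fading, but not this bias. Our main counterexample adapts this known phenomenon to LCY's assumptions.

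The second difficulty is that the curvature of the meta-objective involves third derivatives of the local losses. The standard descent-and-telescoping argument (Ghadimi and Lan 2013) and its version for biased gradients (Ajalloeian and Stich 2020) therefore do not apply to it directly. Fallah, Mokhtari, and Ozdaglar (2020a,b) assume Lipschitz Hessians. Mishchenko, Hanzely, and Richtárik (2023) avoid that assumption by proving stationarity for a different objective.

We keep the standard telescoping argument, but allow the function that decreases to differ from the function whose gradient is measured. One identity connects the two, so the ordinary average loss can serve as the potential. The idea of studying MAML through the average loss also appears in the continuous-time analysis of Xu, Chen, and Karbasi (2020). A supplementary bound uses the Moreau envelope as the potential, a device due to Davis and Drusvyatskiy (2019).

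## System model

There are $N$ clients with losses $f_n:\mathbb R^d\to\mathbb R$. For an inner stepsize $\alpha\ge0$, define

$$
f=\frac1N\sum_{n=1}^N f_n,\qquad F_n(w)=f_n\big(w-\alpha\nabla f_n(w)\big),\qquad F=\frac1N\sum_{n=1}^N F_n. \tag{1}
$$

The goal is to minimize the meta-objective $F$, whose infimum $F^*$ is taken to be finite. By the chain rule,

$$
\nabla F_n(w)=\big(I-\alpha\nabla^2f_n(w)\big)\,\nabla f_n\big(w-\alpha\nabla f_n(w)\big). \tag{2}
$$

## Model training procedure

Training starts from a fixed $w^0$ and uses an outer stepsize $\beta>0$. Round $t$ has three stages.

*1) Local Model Training:* Client $n$ computes $v_n=\nabla f_n\big(w^t-\alpha\nabla f_n(w^t)\big)$.

*2) Analog Gradient Aggregation:* The server receives

$$
g^t=\frac1N\sum_{n=1}^N h_{n,t}v_n+\xi_t. \tag{3}
$$

Each fading coefficient $h_{n,t}$ has mean $\mu_h$ and variance $\sigma_h^2$. Each entry of the noise $\xi_t$ has mean zero and variance $\sigma_g^2$. The variables $h_{1,t},\dots,h_{N,t},\xi_t$ are independent of one another and of earlier rounds.

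*3) Global Model Update:* The server sets $w^{t+1}=w^t-\beta g^t$.

## Convergence analysis

We work under two assumptions.

**Assumption 1.** *Each $f_n$ is twice differentiable, and $\nabla f_n$ is $L$-Lipschitz for some $L>0$.*

**Assumption 2.** *For every $w$, $\ \frac1N\sum_n\|\nabla f_n(w)\|^2\le B^2:=G^2+\sigma^2$.*

Assumption 1 is LCY's first assumption, together with the differentiability that (2) requires. Assumption 2 follows from their other two, which have two natural readings:

- Their wording says that $\|\nabla f_n\|\le G$ for all $n$, which suffices by itself.
- Their display says that $\|\nabla f\|\le G$. Their dissimilarity condition is printed for function values but used for gradients, so we read it as $\|\nabla f_n-\nabla f\|\le\sigma$. Then $\frac1N\sum_n\|\nabla f_n\|^2=\|\nabla f\|^2+\frac1N\sum_n\|\nabla f_n-\nabla f\|^2\le B^2$.

Write

$$
S_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2,\qquad \Delta=F(w^0)-F^*.
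$$

The bound in question is

$$
S_T\le\frac{2\Delta}{\beta T}+C_1+\beta LC_2, \tag{4}
$$

and our constants are

$$
C_1=8\big((\mu_h-1)^2+\alpha^2L^2\big)(1+\alpha^2L^2)(G^2+\sigma^2), \tag{5}
$$

$$
C_2=4\Big(\mu_h^2+\frac{\sigma_h^2}{N}\Big)(1+\alpha^2L^2)(G^2+\sigma^2)+d\sigma_g^2. \tag{6}
$$

LCY claim (4) with the two summands $(\mu_h-1)^2$ and $\alpha^2L^2$ in the first factor of (5), and the summand $\mu_h^2$ in (6), each divided by $N$. There is no other difference, apart from two evident misprints in their statement: $\nabla F(w^0)$ for $F(w^0)$, and $d\sigma_g$ for $d\sigma_g^2$. The next section shows that all three divisions must be removed.

The first step of their proof applies the descent inequality

$$
\Phi(w+z)\le\Phi(w)+\langle\nabla\Phi(w),z\rangle+\frac L2\|z\|^2\qquad(w,z\in\mathbb R^d) \tag{7}
$$

to $\Phi=F$. Assumption 1 guarantees (7) for $f$, but not for $F$. Our main result covers both situations.

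**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha\ge0$, $\beta>0$ and $N,T\ge1$ be arbitrary.*

*(i) If $F$ satisfies (7), then (4) holds.*

*(ii) Whether or not $F$ satisfies (7), inequality (4) holds with $\Delta+\alpha(1+\alpha L)B^2$ in place of $\Delta$. It holds with $\Delta$ itself whenever $\alpha\beta L^2T\ge8$.*

*Proof.* See the Appendix. □

One can also keep $\Delta$ for every $T$, with no condition on $F$, at the cost of absolute constant factors.

**Proposition 1.** *Under Assumptions 1 and 2, $\ S_T\le\frac{2\Delta}{\beta T}+6C_1+2\beta LC_2$ for every $T\ge1$.*

*Proof.* See the Appendix. Theorem 1 does not depend on this result. □

**Remark 1.** *The $O(1/T)$ rate describes the approach to an error floor. In that floor, only the fading variance $\sigma_h^2$ is reduced by adding clients.*

**Remark 2.** *The original argument splits off two error terms and expands them using a mean value argument and a heterogeneity decomposition. Here two direct uses of the Lipschitz bound and one identity do this work. The identity also makes it unnecessary to estimate the smoothness of $F$.*

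**Remark 3.** *Such an estimate is not available from the assumptions. Let $0<\alpha\le1$ and $f_n(w)=\sin w+k^{-2}\sin kw$ for all $n$, with $k\ge1$. Then $L=G=2$ is admissible, while $F''(0)=\alpha k\cos\alpha+O(1)$ is unbounded as $k\to\infty$.*

## Counterexamples

In their Eqs. (22) and (25), LCY bound the squared norm of an average by $1/N$ times the bound for one summand. This is valid for independent centered summands, but theirs are not centered. The following result shows that no other argument can recover these factors.

**Proposition 2.** *Inequality (4) becomes false if any one or more of the three summands listed after (6) is divided by $N$. This remains so under every reading of LCY's assumptions, and even if $F$ satisfies (7).*

*Proof.* It suffices to treat each summand separately. Take $d=1$, $h_{n,t}=\mu_h$ and $\xi_t=0$.

*The summand $\alpha^2L^2$.* Let $\mu_h=1$, $w^0=0$ and $0<\alpha\le1$. For even $N$, give each of the losses

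$$
f_+(w)=\sin w,\qquad f_-(w)=-\sin w-\frac{\alpha^2}{\pi^2}\cos\frac{\pi w}{\alpha}
$$

to half of the clients. The functions $f_\pm$, $f$ and $F$ do not depend on $N$. They are bounded, and so is each of their derivatives. We can therefore fix $L,G,\sigma$, independently of $N,T,\beta$, so that all the hypotheses hold.

Since $f_\pm'(0)=\pm1$, the clients upload $f_+'(-\alpha)=\cos\alpha$ and $f_-'(\alpha)=-\cos\alpha$. These cancel, so $w^t=0$ for all $t$. However, $f_+''(0)=0$ and $f_-''(0)=1$, so (2) gives

$$
F'(0)=\tfrac12\big(\cos\alpha-(1-\alpha)\cos\alpha\big)=\tfrac\alpha2\cos\alpha .
$$

Thus $S_T=\frac14\alpha^2\cos^2\alpha>0$ for all $T$, $\beta$ and even $N$. LCY's bound tends to zero as $N,T\to\infty$, so it fails for every $\beta$. If only the summand $\alpha^2L^2$ is divided by $N$, the bound tends to $\beta LC_2$, which is below $S_T$ for small $\beta$.

*The summand $\mu_h^2$.* Let $\alpha=0$, $f_n(w)=-\cos w$ and $w^0=\pi/2$, so that $L=G=\Delta=1$ and $\sigma=0$. With $\mu_h=1$ and $\beta=\pi$, the iterates alternate between $\pi/2$ and $-\pi/2$. Hence $S_T=1$. The claimed bound is $2/(\pi T)+4\pi/N$, which is below $0.9$ for $N=50$ and every $T$.

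*The summand $(\mu_h-1)^2$.* In the previous example, take $\mu_h=0$ instead. The iterate never moves, so $S_T=1$. The claimed bound is $2/(\pi T)+8/N$, which is below $0.8$ for $N=50$. □

These failures do not depend on a noiseless channel. Write $h_{n,t}=\mu_h+\sigma_hZ_{n,t}$ and $\xi_t=\sigma_gZ_t'$ with fixed standardized variables. For fixed $N$ and $T$, both sides of (4) are continuous in $(\mu_h,\sigma_h,\sigma_g)$, the left side by dominated convergence. The violations therefore persist for small positive variances, and the last one for small positive $\mu_h$.

## Conclusion

The stated convergence bound for first-order OTA federated meta-learning fails because three systematic error terms do not shrink with the number of clients. Once these terms are corrected, the bound follows from one identity and a telescoping sum. When $F$ violates (7) and $\alpha\beta L^2T<8$, we obtain it only with the extra term of Theorem 1(ii) or the constant factors of Proposition 1. We do not know whether these losses are necessary.

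## References

Ajalloeian, A.; and Stich, S. U. 2020. On the convergence of SGD with biased gradients. *arXiv:2008.00051*.

Beikmohammadi, A.; Khirirat, S.; and Magnússon, S. 2026. Personalized federated reinforcement learning via model-agnostic meta-learning: Convergence of exact and Hessian-free meta-policy gradients. *arXiv:2609.22833*.

Davis, D.; and Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1): 207–239.

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020a. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. In *Proc. AISTATS*, 1082–1092.

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020b. Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. *Advances in Neural Information Processing Systems*, 33: 3557–3568.

Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-agnostic meta-learning for fast adaptation of deep networks. In *Proc. ICML*, 1126–1135.

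Ghadimi, S.; and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23(4): 2341–2368.

Li, Z.; Chen, Z.; and Yang, H. H. n.d. First-order personalized federated meta-learning via over-the-air computations.

Mishchenko, K.; Hanzely, S.; and Richtárik, P. 2023. Convergence of first-order algorithms for meta-learning with Moreau envelopes. *arXiv:2301.06806*.

Xu, R.; Chen, L.; and Karbasi, A. 2020. Meta learning in the continuous time limit. *arXiv:2006.10921*.

## Appendix

### Proof of Theorem 1

Put $a=\alpha L$ and $b=|\mu_h-1|$. Fix a round $t$, and let $\mathbb E_t$ denote expectation given the earlier rounds. Write

$$
w=w^t,\qquad v=\frac1N\sum_n v_n,\qquad m=\mathbb E_t\,g^t=\mu_hv,\qquad q=\nabla F(w).
$$

**Size of the errors.** Assumption 1 and (2) give

$$
\|v_n-\nabla f_n(w)\|\le a\|\nabla f_n(w)\|,\qquad \|v_n-\nabla F_n(w)\|\le a\|v_n\|.
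$$

By Assumption 2, the first inequality yields $\frac1N\sum_n\|v_n\|^2\le(1+a)^2B^2$ and $\|v-\nabla f(w)\|\le aB$. The second then yields $\|v-q\|\le a(1+a)B$. Hence

$$
\|\nabla f(w)-q\|\le\varepsilon:=a(2+a)B,\qquad \|m-q\|\le\eta:=(a+b)(1+a)B. \tag{8}
$$

Using $(2+a)^2\le5(1+a^2)$, $(1+a)^2\le2(1+a^2)$ and the independence in (3), we obtain

$$
\varepsilon^2+\eta^2\le\big(5a^2+2(a+b)^2\big)(1+a^2)B^2=C_1-\Big(\tfrac{a^2}3+6\big(b-\tfrac a3\big)^2\Big)(1+a^2)B^2, \tag{9}
$$

$$
\mathbb E_t\|g^t\|^2=\mu_h^2\|v\|^2+\frac{\sigma_h^2}{N^2}\sum_n\|v_n\|^2+d\sigma_g^2\le C_2. \tag{10}
$$

**Descent.** For any vector $u$, expanding the squares shows that

$$
\|q\|^2=2\langle u,m\rangle+\|u-q\|^2+\|m-q\|^2-\|u+m-q\|^2. \tag{11}
$$

Take $\Phi=F$ for part (i) and $\Phi=f$ for part (ii), and set $u=\nabla\Phi(w)$. In both cases $\Phi$ satisfies (7) and $\|u-q\|\le\varepsilon$. So (11) gives $2\langle u,m\rangle\ge\|q\|^2-\varepsilon^2-\eta^2$, and by (7) and (10),

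$$
\mathbb E_t\Phi(w^{t+1})\le\Phi(w)-\beta\langle u,m\rangle+\frac{\beta^2L}2C_2\le\Phi(w)-\frac\beta2\big(\|q\|^2-\varepsilon^2-\eta^2-\beta LC_2\big).
$$

Taking expectations and summing over $t<T$ gives

$$
S_T\le\frac{2\big(\Phi(w^0)-\inf\Phi\big)}{\beta T}+\varepsilon^2+\eta^2+\beta LC_2. \tag{12}
$$

With (9), this proves part (i).

**The initial gap in part (ii).** Taylor's inequality gives $\big|F_n-f_n+\alpha\|\nabla f_n\|^2\big|\le\frac{\alpha a}2\|\nabla f_n\|^2$ at every point. Averaging over $n$, we get $-\frac{\alpha a}2B^2\le f-F\le\alpha\big(1+\frac a2\big)B^2$. Therefore

$$
f(w^0)-\inf f\le\Delta+\alpha(1+a)B^2,
$$

and the first claim follows from (9) and (12). If $\alpha\beta L^2T\ge8$, the extra term satisfies

$$
\frac{2\alpha(1+a)B^2}{\beta T}\le\frac{a^2}4(1+a)B^2\le\frac{a^2}3(1+a^2)B^2,
$$

so it is absorbed by the term subtracted in (9). □

### Proof of Proposition 1

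Keep the notation above, and take $\Phi(x)=\min_y\{F(y)+L\|y-x\|^2\}$. The minimum exists because $F$ is continuous and bounded below. Moreover $F^*\le\Phi\le F$, so $\Phi(w^0)-\inf\Phi\le\Delta$.

Let $y$ be a minimizer for $x=w$, and set $u=2L(w-y)$. First-order optimality gives $u=\nabla F(y)$. Using the same $y$ as a candidate at $x=w^{t+1}$, and applying (10), we have

$$
\mathbb E_t\Phi(w^{t+1})\le\Phi(w)-\beta\langle u,m\rangle+\beta^2LC_2. \tag{13}
$$

Put $r=\|u+m-q\|$, so that $\|u\|\le r+\eta$. The bound $\|\nabla f-\nabla F\|\le\varepsilon$ in (8) holds at every point, so

$$
\|u-q\|\le2\varepsilon+L\|y-w\|=2\varepsilon+\tfrac12\|u\|\le\big(2\varepsilon+\tfrac\eta2\big)+\tfrac r2 .
$$

Since $(c+r/2)^2\le\frac43c^2+r^2$ for every real $c$, identity (11) and inequality (9) yield

$$
\|q\|^2-2\langle u,m\rangle\le\tfrac43\big(2\varepsilon+\tfrac\eta2\big)^2+\eta^2=6(\varepsilon^2+\eta^2)-\tfrac23(\varepsilon-2\eta)^2-2\eta^2\le6C_1.
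$$

Substituting this into (13) gives

$$
\mathbb E_t\Phi(w^{t+1})\le\Phi(w^t)-\frac\beta2\big(\|\nabla F(w^t)\|^2-6C_1-2\beta LC_2\big).
$$

Taking expectations and summing over $t<T$ proves the claim. □
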